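# Ties for the Favourite Site of a Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\nu_k$ be the $k$-th time at which simple random walk on $\mathbb Z$ has more than one most visited site. Erdős and Révész asked how this sequence grows, and in particular whether $\nu_k/k\to\infty$. We show that $\nu_k=k^{2+o(1)}$ almost surely, and we find the limit law of $\nu_k/k^2$. The main step is a strong law: the number of separate ties is almost surely asymptotic to a constant times the square root of the maximal local time. The proof adapts the lead-pack argument that Devroye, Lugosi and Neu introduced for online prediction.

**Keywords.** Random walk, Local time, Favourite site, Lead pack

## I. Preliminaries

This paper concerns the most visited sites of a simple symmetric random walk $(S_n)$ on $\mathbb Z$ with $S_0=0$. Write
$$\xi(y,n)=|\{0\le k\le n:S_k=y\}|,\qquad \xi^*(n)=\max_y\xi(y,n).$$
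The *favourite sites* at time $n$ are the elements of $F_n=\{y:\xi(y,n)=\xi^*(n)\}$.

Their study was begun by Erdős and Révész [2], [3], whose problems are discussed in [4] and [5]. Bass and Griffin [6] proved that the favourite sites tend to infinity. Following work of Tóth and Werner [7] on edges, Tóth [8] proved that eventually $|F_n|\le3$. Ding and Shen [9] proved that $|F_n|=3$ infinitely often. Hao, Li, Okada and Zheng [10] treated higher dimensions.

These results say which ties occur. Erdős and Révész also asked how much of the time the walk spends in a tie. If $\nu_1<\nu_2<\cdots$ are the times at which $|F_n|\ge2$, how does $\nu_k$ behave, and does $\nu_k/k\to\infty$ almost surely? The closest work [7]–[9] estimates moments of numbers of ties. To our knowledge, the growth of $\nu_k$ has not been determined.

We study two quantities, the time spent in ties and the number of ties that have begun:
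$$N_n=|\{k\le n:|F_k|\ge2\}|,\qquad R_n=|\{1\le k\le n:|F_{k-1}|=1,\ |F_k|=2\}|.$$

Our starting point comes from online learning. Devroye, Lugosi and Neu [1] bound the number of lead changes among random walks with arbitrary offsets. They control the *lead pack*, the competitors close enough to take the lead, by moving the leader further ahead and paying a likelihood ratio. The cost is only the square root of a logarithm, whatever the offsets are. We prove such a bound for local times, with the past of the walk in the role of the offsets. Both the uniformity and the size of the logarithmic factor matter in the proof.

## II. The race of local times

Let $T_m$ be the first time at which $\xi^*=m$. The favourite site is unique at time $T_m$, and $F_n$ can only grow during $[T_m,T_{m+1})$. Call level $m$ *tied* if a second site receives its $m$-th visit before $T_{m+1}$, and denote the time of that visit by $T'_m$. The tie then occupies the times $T'_m,\dots,T_{m+1}-1$. Let $p_m$ be the probability that level $m$ is tied, and let $Q(I)$ be the number of tied levels in a set $I$. Then $|R_n-Q([1,\xi^*(n)])|\le1$.

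After a stopping time, the local times continue as a race with a *head start* $g:\mathbb Z\to\{0,1,2,\dots\}$. The *score* of $y$ is $g(y)$ plus the number of visits that a fresh walk pays to $y$ at positive times. Tied levels above $\max g$ are defined as before.

The following heuristic explains the exponents. Along the excursions from a site, the difference between its local time and that of a neighbour is a random walk. This suggests about $\sqrt m$ ties among the first $m$ levels. A tie lasts about one excursion, and $\sqrt m$ excursions take time of order $m$. As $m$ is of order $\sqrt n$, so is $N_n$. With only two competitors, the number of ties divided by $\sqrt m$ would remain random in the limit. Here it becomes deterministic, because the lead keeps moving to new places.

Throughout, $M$ is large, $M\le m<2M$, and
$$L=\log M,\qquad A=\lfloor m^{1/100}\rfloor .$$
The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides a factor $L^C$. A quantity is *negligible* if it is $O(M^{-K})$ for every $K$. The total variation norm is written $\|\cdot\|$.

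The first $u$ excursions from $0$ all avoid the site $u$ with probability $(1-\frac1{2u})^u\ge\frac12$. The strong Markov property therefore gives
$$\mathbb P[\text{the walk reaches distance }d\text{ before some site has more than }u\text{ visits}]\le 2^{1-\lfloor d/u\rfloor}.\tag{1}$$

## III. Limit theorems

Let $\Lambda$ be the maximal local time at time $1$ of a standard Brownian motion, and let $X$ be an independent standard normal variable. The following two theorems hold with the same constant $\kappa\in(0,\infty)$.

**Theorem 1.** *In distribution,*
$$\frac{N_n}{\sqrt n}\to\frac{\kappa^2\Lambda}{4X^2},\qquad \frac{\nu_k}{k^2}\to\frac{16X^4}{\kappa^4\Lambda^2}.$$
*Almost surely, for every $\varepsilon>0$ and all large $k$,*
$$k^2(\log k)^{-4-\varepsilon}\le\nu_k\le k^2(\log k)^{\varepsilon},$$
*and $4$ cannot be replaced by a smaller number. In particular, $\nu_k/k\to\infty$ almost surely.*

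**Theorem 2.** *We have $p_m=\frac{\kappa}{2\sqrt m}(1+O(m^{-c}))$, and*
$$\frac{R_n}{\sqrt{\xi^*(n)}}\to\kappa\quad\text{almost surely.}$$

**Remark.** It follows that $R_n/n^{1/4}\to\kappa\sqrt\Lambda$ in distribution. The constant $\kappa$ is given in (9) as a limit of Gaussian integrals. We have no closed form for it.

We first express the time spent in ties through their number, which reduces Theorem 1 to Theorem 2 and one further estimate. We then count ties.

### A. Time spent in ties and number of ties

Consider a tie at level $m$, and let $x=S_{T'_m}$. Call the tie *clean* if, at time $T'_m$,

1. the other favourite site is within distance $A$ of $x$;
2. every third site within distance $A$ of $x$ has at most $m-m^{1/4}$ visits;
3. every site farther from $x$ has at most $m-\sqrt m\,A^{1/4}$ visits.

In Lemma 5 we show that
$$\mathbb P[\text{level }m\text{ is tied and the tie is not clean}]=O(m^{-1/2-c}).\tag{2}$$

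Construct $S$ from independent simple random walks $S^\circ,\Gamma_1,\Gamma_2,\dots$ as follows. When the favourite site is unique, $S$ takes the next unused step of $S^\circ$. During the $i$-th tie it takes the steps of $\Gamma_i$, oriented so that at the start of the tie the positive direction points away from the other favourite site. The resulting process is a simple random walk.

Let $D_i$ be the duration of the $i$-th tie, and let $e_i$ be the first return time of $\Gamma_i$ to $0$. A return raises the maximal local time, so $D_i\le e_i$. Put $e_i^+=e_i$ if the first step of $\Gamma_i$ is positive, and $e_i^+=0$ otherwise.

**Lemma 1.** *There is $\gamma>0$ such that, almost surely,*
$$\sum_{i\le R_n}|D_i-e_i^+|=O\big(\xi^*(n)^{1-\gamma}\big).$$

*Proof.* Let $u=M^{1-\gamma}$. For a tie at a level $m\in[M,2M)$, we bound the expectation of $\min(1,|D_i-e_i^+|/u)$, given the past at the start of the tie.

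If the tie is not clean, use $|D_i-e_i^+|\le e_i$ and $\mathbb E\min(1,e_i/u)\le Cu^{-1/2}$.

If it is clean and the first step is negative, it ends no later than the next visit to one of the two favourite sites. This takes expected time at most $A$.

If it is clean and the first step is positive, then $D_i=e_i^+$ unless one of two things happens. The first is that the excursion visits a site within distance $A$ more than $m^{1/4}$ times, which has negligible probability. The second is that it visits some site more than $\sqrt mA^{1/4}$ times. The numbers of upcrossings of successive edges by the excursion form a nonnegative martingale started at $1$, so this has probability at most $2m^{-1/2}A^{-1/4}$.

Sum over the levels, using (2) and $p_m=O(m^{-1/2})$. The probability that the errors from the levels in $[M,2M)$ add up to more than $u$ is at most
$$C\big(M^{1/2-c}u^{-1/2}+M^{1/2+1/100}u^{-1}+M^{-1/400}\big).$$
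For small $\gamma$ this is summable over powers of two, and the Borel–Cantelli lemma applies. ∎

*Proof of Theorem 1.* We use two classical facts. Kesten's laws of the iterated logarithm [11] imply $\xi^*(n)=\sqrt n(\log n)^{o(1)}$ almost surely. Révész's invariance principle [12] implies that the rescaled path and $\xi^*(n)/\sqrt n$ converge jointly to a Brownian motion and its maximal local time $\Lambda$.

Let $U_r=e_1^++\dots+e_r^+$. By Lemma 1,
$$U_{R_n-1}-O(\xi^*(n)^{1-\gamma})\le N_n\le U_{R_n}+O(\xi^*(n)^{1-\gamma}).\tag{3}$$
The $e_i^+$ are i.i.d. with $\mathbb P[e_i^+>u]\sim(2\pi u)^{-1/2}$. Hence $\mathbb P[U_r>u]\le Cr/\sqrt u$ and $\mathbb P[U_r\le u]\le e^{-cr/\sqrt u}$ for $u\ge1$. By Borel–Cantelli along powers of two, eventually
$$r^2(\log r)^{-\varepsilon}\le U_r\le r^2(\log r)^{2+\varepsilon}.$$
Also $e_r^+\ge r^2\log^2r$ infinitely often.

Together with Theorem 2, this gives $\sqrt n(\log n)^{-\varepsilon}\le N_n\le\sqrt n(\log n)^{2+\varepsilon}$ eventually, for every $\varepsilon>0$. Looking at the ends of ties gives $N_n\ge\sqrt n(\log n)^{2-\varepsilon}$ infinitely often. Since $N_{\nu_k}=k$, the almost sure statements follow.

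The processes $U_{\lfloor sn^{1/4}\rfloor}/\sqrt n$ converge to a stable subordinator whose value at $s$ has the law of $s^2/(4X^2)$. They are independent of $S^\circ$. The steps of $S$ taken during ties, concatenated, form a simple random walk, and eventually $N_n\le n^{0.6}$. Therefore $\max_{k\le n}|S_k-S^\circ_k|=o(\sqrt n)$ in probability. In the joint limit, the subordinator is thus independent of the Brownian motion, and so of $\Lambda$.

By Theorem 2, $R_n/n^{1/4}$ converges jointly with these objects to $\kappa\sqrt\Lambda$. By independence, this is almost surely a continuity point of the subordinator, so (3) gives the limit law of $N_n$. The limit law of $\nu_k$ follows from $\{\nu_k\le n\}=\{N_n\ge k\}$. ∎

### B. Bounding the number of ties

The next lemma is our version of the lead-pack bound of [1]. Ding and Shen [9] use a related local change that lowers crossing numbers. We raise the leader instead, as in [1]. This change can be undone without any knowledge of how many competitors are close behind.

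**Lemma 2.** *Let $0\le g\le m'<2M$ be any head start, and let $t\ge L^3$. The number $Q$ of tied levels in $(m',\min(m'+t,2M)]$ satisfies*
$$\mathbb EQ\le C\sqrt{tL},\qquad \mathbb P[Q>r]\le2e^{-cr/\sqrt{tL}}.$$

*Proof.* The *configuration* $\omega$ of a finite path records the numbers $r_y,l_y$ of right and left steps out of each site $y$. It determines the length of the path, its endpoint $x$, and all scores. The paths with configuration $\omega$ correspond to the orderings of the departures from each site in which the last departure from every $y\ne x$ points towards $x$. So the probability that the walk passes through $\omega$ is
$$P(\omega)=2^{-\sum_y(r_y+l_y)}\binom{r_x+l_x}{r_x}\prod_{y>x}\binom{r_y+l_y-1}{r_y}\prod_{y<x}\binom{r_y+l_y-1}{l_y},\tag{4}$$
where the products run over the sites with $r_y+l_y>0$.

Call $\omega$ *balanced* if $|r_y-l_y|\le10\sqrt{(r_y+l_y)L}$ for all $y$. By (1), Hoeffding's inequality and a union bound, with probability $1-O(M^{-10})$ the configuration stays balanced as long as no score exceeds $2M$.

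Fix an integer $s\ge L^2$, and let $H=\lfloor\sqrt{s/L}\rfloor$. Let $\Omega$ be the set of balanced configurations whose top score lies in $[m'+s,m'+s+H)$ and is attained at exactly two sites, one of them the endpoint. We claim that
$$\sum_{\omega\in\Omega}P(\omega)\le C.\tag{5}$$

For $\omega\in\Omega$, let $y$ be the neighbour of $x$ on the side away from the other leader. For $1\le i\le H$, form $\omega^i$ by adding $i$ steps from $x$ to $y$ and $i$ steps back.

Suppose that $y=x+1$; the other case is symmetric. By (4), adding one such pair of steps multiplies the probability by
$$\frac{r_x+l_x+1}{2(r_x+1)}\cdot\frac{r_y+l_y}{2l_y}.$$
The site $x$ has been left at least $s-1$ times, so balance gives $l_y\ge r_x\ge s/3$. Each of the first $H$ multipliers is therefore at least $1-C\sqrt{L/s}$. Hence $P(\omega^i)\ge cP(\omega)$.

In $\omega^i$ the endpoint is the only leader. So $\omega^i$ can occur only at the first time its top score is reached, and the configurations of this kind with a given top score have total probability at most $1$. At most $2H$ top scores arise. Moreover, $\omega^i$ and $y$ determine $(\omega,i)$, since $i$ is the lead of $x$ over the best site outside $\{x,y\}$. Thus
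$$cH\sum_{\omega\in\Omega} P(\omega)\le\sum_{\omega\in\Omega}\sum_{i=1}^HP(\omega^i)\le4H,$$
which proves (5).

Apart from the first $L^2$ levels, the range in the lemma is covered by $O(\sqrt{tL})$ intervals of the form above. Each contains $O(1)$ tied levels in expectation. This proves the first bound.

By Markov's inequality, $\mathbb P[Q\ge r_0]\le\frac12$ for an integer $r_0=O(\sqrt{tL})$, uniformly in the head start. Restarting after every $r_0$ ties proves the second bound. ∎

## IV. The strong law for the number of ties

We show that conditioning on a tie has little effect on the number of later ties. It changes the local times essentially only near the leader, and the lead soon leaves that neighbourhood. Lemma 2 covers the levels in between.

We use the discrete Ray–Knight theorem [13], as in [8], [9]. Stop the walk at its $m$-th visit to $x$. Let $Z^\pm_j$ be the number of steps it has made from $x\pm j$ to $x\pm(j+1)$. Then $Z_0^+$ is binomial with parameters $m-1$ and $\frac12$, and $Z_0^-=m-1-Z_0^+$.

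Given these values, the two sequences are independent Markov chains. In each, $Z_j$ is a sum of $Z_{j-1}+\iota_j$ independent geometric variables on $\{0,1,\dots\}$ with mean $1$. Here $\iota_j=1$ if the site $x\pm j$ lies in the closed interval between $0$ and $x$, and $\iota_j=0$ otherwise. That site has $Z_{j-1}+\iota_j+Z_j$ visits.

Put $W_j=(m/2-Z_j)/\sqrt m$. The $j$-th site then falls short of $m$ visits by
$$\sqrt m\,(W_{j-1}+W_j)-\iota_j.$$
Let $\sigma$ be the first $j\ge1$ for which this is at most $0$. Outside a negligible event, $|W_0^\pm|\le L$.

For a standard Brownian motion $G$, let $\sigma_G$ be the first integer $j\ge1$ with $G_{j-1}+G_j\le0$, and let $s_k(w)=\mathbb P_w[\sigma_G>k]$. Write $\varphi_k$ for the centred normal density of variance $k$, and $\varphi=\varphi_1$. The next two lemmas use standard methods and are proved in the appendix.

**Lemma 3.** *The following hold for either chain started at $W_0=w$, for any values of the $\iota_j$.*

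*(a) Outside a negligible event, $|W_j-W_{j-1}|\le L$ whenever $j\le m^2$ and $Z_{j-1}\le m$. If $|w|\le L$, then also $|W_j|\le L^2\sqrt j$ for $1\le j\le m^{1/40}$.*

*(b) For lattice points with $|v|\le m^{1/20}$ and $|v'-v|\le3L$, the transition probability from $v$ to $v'$ is $m^{-1/2}\varphi(v'-v)(1+O(m^{-2/5}))$.*

*(c) For $1\le k\le m$, $\mathbb P[\sigma>k]=\tilde O((1+|w|)/\sqrt k)$.*

*(d) For $k\ge0$, the probability that $k<\sigma\le m^2$ and the $\sigma$-th site has exactly $m$ visits is at most $\tilde O(m^{-1/2})\,\mathbb P[\sigma>k]$, up to a negligible term.*

*(e) If $|w|\le L$ and $k\le m^{1/40}$, the chain can be coupled with $G$ started at $w$ so that, with probability $1-O(m^{-1/3})$, $W_j$ is the lattice point nearest to $G_j$ for all $j\le k$, and $\min(\sigma,k+1)=\min(\sigma_G,k+1)$.*

**Lemma 4.** *Let $\rho_k(dv)=-2\varphi_k'(v)\mathbb I\{v>0\}\,dv$, a measure of mass $\sqrt{2/(\pi k)}$. For large $n$ and $|w|\le n^{1/10}$, there is a number $0\le V_n(w)\le|w|+\log n+1$ such that*
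$$\big\|\mathbb P_w[G_k\in\cdot\,,\ \sigma_G>k]-V_n(w)\rho_k\big\|\le Cn^{-3/5}\qquad(n/2\le k\le2n).$$
*For all $k\ge1$, the function $s_k$ is $C$-Lipschitz, $s_k(w)\le C(1+|w|)^5/\sqrt k$ for all $w$, and $s_k(w)\ge c/\sqrt k$ for $w\ge-1$.*

### A. The effect of a tie on distant sites

When the walk is at $x$, call $[x-A,x+A]$ the *window*. The *outer state* consists of $x$ and the local times outside the window.

**Lemma 5.** *There is $\kappa\in(0,\infty)$ such that $p_m=\frac\kappa{2\sqrt m}(1+O(m^{-c}))$. The law of the outer state at $T'_m$, given that level $m$ is tied, is within $O(m^{-c})$ in total variation of the law of the outer state at $T_m$. Finally, (2) holds.*

*Proof.* In this proof $A$ may be any integer in $[\frac12m^{1/100},m^{1/100}]$.

*Step 1: crude bounds.* Let $\mathcal L_x$ be the event that the $m$-th visit to $x$ occurs at time $T_m$, and $\mathcal T_x$ the event that it occurs at time $T'_m$. By (1), on these events we may assume that all visited sites are within distance $mL^2$ of the origin.

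The event $\mathcal L_x$ says that $\sigma=\infty$ on both sides. By Lemma 3(c), $\mathbb P[\mathcal L_x]=\tilde O(1/m)$.

On $\mathcal T_x$, one side has $\sigma=\infty$. On the other side, the $\sigma$-th site has exactly $m$ visits, and the chain restarted there survives forever. Up to a negligible event, it restarts from $|W_\sigma|\le L$. By Lemma 3(c) and (d), for $0\le k\le m$,
$$\mathbb P[\mathcal T_x,\ \text{the other leader is farther than }k\text{ from }x]=\tilde O\big(m^{-3/2}(1+k)^{-1/2}\big).$$
We discard the sites $|x|\le A$ and the ties at distance more than $\sqrt A$. This removes mass $\tilde O(A/m)$ at $T_m$ and mass $\tilde O(m^{-1/2}A^{-1/4})$ at $T_m'$.

By Lemma 3(a) and (c), outside a negligible event,
$$\mathbb P[\text{all sites outside the window have fewer than }m\text{ visits}\mid W^\pm_0,\dots,W_A^\pm]=\tilde O(A/m).\tag{6}$$

*Step 2: the ends of the window.* Let $x>A$; the case $x<-A$ is its mirror image. Let $\mu_0$ be the law of $(W_A^-,W_A^+)$, restricted to the event that all other sites of the window have fewer than $m$ visits. Let $\mu_1$ be its law restricted to the event that one site within distance $\sqrt A$ of $x$, other than $x$, has exactly $m$ visits and the rest of the window has fewer. Neither measure depends on $x$.

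Let $\bar\rho$ be $\rho_A$ rounded to the lattice. Take $|w|\le L$ and $A-\sqrt A\le k\le A$, so that $\|\rho_k-\rho_A\|=O(1/A)$. By Lemmas 3(e) and 4, the law of $W_k$ restricted to $\{\sigma>k\}$ is $V_A(w)\bar\rho+O(A^{-3/5})$.

Apply this to both chains. For $\mu_1$, first condition on the chain that contains the tie up to step $\sigma$, and use Lemma 3(d). We obtain numbers $a=\tilde O(1)$ and $b=\tilde O(m^{-1/2})$ with
$$\|\mu_0-a\,\bar\rho\otimes\bar\rho\|=\tilde O(A^{-11/10}),\qquad\|\mu_1-b\,\bar\rho\otimes\bar\rho\|=\tilde O(m^{-1/2}A^{-11/10}).\tag{7}$$

Next we compute the masses. Let $w$ be normal with mean $0$ and variance $\frac14$, and define
$$\alpha(A)=\mathbb E[s_A(w)s_A(-w)],$$
$$\beta(A)=2\sum_{1\le\ell\le\sqrt A}\mathbb E\Big[s_A(-w)\,\mathbb E_w\big[\varphi(2G_{\ell-1})\,s_{A-\ell}(-G_{\ell-1});\ \sigma_G\ge\ell\big]\Big].$$
A tie at step $\ell$ requires the jump from $W_{\ell-1}$ to $-W_{\ell-1}+\iota_\ell/\sqrt m$. So Lemma 3(b) and (e), the Lipschitz property of $s_k$, and the normal approximation of $W_0^+$ give
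$$\|\mu_0\|=\alpha(A)+O(m^{-1/3}),\qquad\sqrt m\,\|\mu_1\|=\beta(A)+O(m^{-1/4}).$$
By Lemma 4, $c/A\le\alpha(A)\le C/A$. The term $\ell=1$ gives $\beta(A)\ge c/A$.

Put $q=\|\mu_1\|/\|\mu_0\|$. Then $q=\tilde O(m^{-1/2})$ by (7), and $\sqrt m\,q=\beta(A)/\alpha(A)+O(m^{-1/5})$. The signed measure $\mu_1-q\mu_0$ has total mass zero, so (7) yields
$$\|\mu_1-q\mu_0\|=\tilde O(m^{-1/2}A^{-11/10}).$$

*Step 3: summing over $x$.* Beyond the window, $\mathcal L_x$ and $\mathcal T_x$ impose the same condition on the same chains. Multiply the last bound by (6) and sum over $|x|\le mL^2$. The law of the outer state at $T_m'$, restricted to the event of a tie, then differs by $\tilde O(m^{-1/2}A^{-1/10})$ from $q$ times the law of the outer state at $T_m$. The latter law has mass one, so
$$\sqrt m\,p_m=\frac{\beta(A)}{\alpha(A)}+\tilde O(A^{-1/10}).\tag{8}$$

For $m=(2A)^{100}$, both $A$ and $2A$ are admissible in (8). Hence the values of $\beta/\alpha$ at $A$ and $2A$ differ by $O(A^{-1/11})$. It follows that
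$$\kappa=2\lim_{i\to\infty}\frac{\beta(2^i)}{\alpha(2^i)}\tag{9}$$
exists and is finite, with a polynomial rate of convergence. It is positive by the bounds on $\alpha$ and $\beta$. Taking $A$ to be a power of two in (8) proves the first assertion. Dividing the comparison of laws by $p_m$ proves the second.

*Step 4: clean ties.* Condition 1 was handled in Step 1.

For condition 2, fix two other sites of the window. By Lemma 3(a) and (b), the probability that one has $m$ visits and the other has between $m-m^{1/4}$ and $m$ visits is $O(m^{-3/4})$. Summing over the pairs and over $x$, and using (6), gives $\tilde O(A^3m^{-3/4})$.

Condition 3 concerns only the outer state, so it suffices to bound the probability that it fails at $T_m$. Stop the relevant chain at the first offending site $j>A$. The chain has survived $A$ steps, and $|W_j|\le A^{1/4}+L$ up to a negligible event. It must survive from there on, and the other chain must survive too. By Lemma 3(c), this has probability
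$$\tilde O\big(A^{-1/2}\cdot A^{1/4}m^{-1/2}\cdot m^{-1/2}\big)$$
for each $x$, and $\tilde O(A^{-1/4})$ in total. This proves (2). ∎

### B. The lead leaves the window

Let $\delta=L^{-3/2}$. Take the outer state at $T_m$, with position $x$, and run a fresh walk from $x$. Consider all head starts $0\le g\le m$ that agree with the outer state and satisfy $g(x)=m$.

Let $\mathcal B$ be the event that, for some such $g$, a site of the window holds the top score at a time when that score lies in $[m+\delta M,2M]$. This event depends only on the outer state and the fresh walk.

**Lemma 6.** $\mathbb P[\mathcal B]\le\exp(-cL^{1/4})$.

*Proof.* Let $J=A^2$ and $h=\lfloor M/L^6\rfloor$. Let $\zeta_t(y)$ count the visits to $y$ in the first $t$ excursions of the fresh walk from $x$. For $|y-x|=j\ge1$, its increments in $t$ are i.i.d. with mean $1$. Each vanishes with probability $1-\frac1{2j}$ and is otherwise geometric with mean $2j$. By Bernstein's inequality, outside a negligible event,
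$$|\zeta_t(y)-\zeta_{t'}(y)-(t-t')|\le L\sqrt{ju}$$
whenever $j\le J$, $t,t'\le M+1$, $|t-t'|\le u$ and $u\in\{h,M+1\}$.

Suppose that $\mathcal B$ occurs at a time when $t$ excursions have been completed. The score of $x$ is $m+t$, so $t\le M$. Every score in the window is at most $m+t+2L\sqrt{AM}$. Hence $t\ge\frac34\delta M$, and all other scores obey the same upper bound.

Round $t$ down to a multiple of $h$. For one of $O(L^6)$ values $t\in[\delta M/2,M]$, we then have
$$\big(m-\xi(x+j,T_m)\big)+\big(t-\zeta_t(x+j)\big)\ge-2L\sqrt{AM}-L^{-2}\sqrt{jM}\qquad(A<j\le J).\tag{10}$$
In other words, $x$ belongs to a lead pack whose margin grows with distance, as in Section IV of [1].

Fix $x$ and $t$. Apply Lemma 3(c) to the left chain, and to the right chain beyond step $J$. Up to a negligible term,
$$\mathbb P[\mathcal L_x\text{ and (10)}]\le\tilde O(\sqrt J/m)\,\Pi,\tag{11}$$
where $\Pi$ is the largest probability, over starting points $|W_0^+|\le L$, that the right chain survives $J$ steps and (10) holds.

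The upcrossing numbers of the $t$ fresh excursions form an independent chain of the same kind, with $t$ in place of $m$. By Lemma 3(e), at a cost $O(t^{-1/3})$ we may replace the two chains by independent Brownian motions $G,G'$. Define $\theta$ by $\sin^2\theta=t/(m+t)$, so that $\sqrt{\delta/6}\le\theta\le\pi/4$. Oscillations larger than $L$ on a unit interval are negligible, so the event defining $\Pi$ implies
$$G_s\ge-2L\quad(0\le s\le J),$$
$$G_s\cos\theta+G'_s\sin\theta\ge-CL\sqrt A-L^{-2}\sqrt s\quad(A\le s\le J).$$
The first condition on $[0,A]$ has probability $\tilde O(A^{-1/2})$. We may also assume $|(G_A,G_A')|\le CL\sqrt A$.

On $[A,J]$, add $f(s)=2L^{-2}(\sqrt s-\sqrt A)$ to $G$. After a translation by $O(L\sqrt A)$, the shifted path stays in the wedge
$$\{(u,v):u\ge0,\ u\cos\theta+v\sin\theta\ge0\},$$
whose opening is $\pi-\theta$. We have $\int_A^Jf'^2\le L^{-3}$. By the Cameron–Martin formula, removing the shift costs at most a factor $e$ and a negligible additive term.

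Now use the classical wedge exponent $p=\pi/(\pi-\theta)\ge1+\theta/\pi$; see [14]. Outside a negligible event, the planar motion reaches distance $\sqrt J/L$ from the apex by time $J$. The map $z\mapsto z^p$ takes the wedge, suitably rotated, to a half-plane. So the probability of getting that far inside the wedge is $\tilde O((A/J)^{p/2})$. Therefore
$$\Pi=\tilde O\big(J^{-1/2}A^{-\theta/(2\pi)}\big),$$
which also absorbs the coupling error.

Insert this in (11) and sum over $|x|\le mL^2$ and over $t$. The result is $\tilde O(A^{-\theta_0/(2\pi)})$ with $\theta_0=\sqrt{\delta/6}$, and $\theta_0\log A\ge cL^{1/4}$. ∎

### C. Proof of Theorem 2

The formula for $p_m$ is part of Lemma 5. Fix $M'\in[M,2M]$, and write $Q_m=Q([m,M'))$.

By Lemma 5, we can couple the walk at $T_m$ with the walk at $T'_m$ conditioned on a tie so that their outer states agree with probability $1-O(m^{-c})$. When they agree, continue both with the same fresh walk. Outside $\mathcal B$, the two races have the same tied levels in $[m+\delta M,2M)$, because at those levels the lead is held outside the window.

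For the first $\delta M$ levels, apply Lemma 2, whose scale is $\sqrt{\delta ML}=\sqrt ML^{-1/4}$. Each race has at most $d=\sqrt ML^{-1/8}$ ties among these levels, except with probability $\exp(-cL^{1/8})$.

By Lemma 6, we conclude that $Q_{m+1}$ conditioned on a tie at level $m$ can be coupled with the unconditioned $Q_{m+1}$ so that they differ by at most $d$, except with probability $\eta=\exp(-cL^{1/8})$.

We turn this into concentration by an argument like the one for size-biased couplings [15]. Put
$$\mu=\mathbb EQ_M=O(\sqrt M),\qquad K=\mu+\sqrt M,\qquad\lambda=L^{1/10}/\sqrt M.$$
Then $\lambda d\to0$ and $\eta e^{\lambda K}\to0$.

For $u_m=\mathbb E\exp(\lambda\min(Q_m,K))\ge1$, the coupling gives
$$u_m-u_{m+1}\le(e^\lambda-1)\,p_m\big(e^{\lambda d}u_{m+1}+\eta e^{\lambda K}\big)\le(1+o(1))\lambda p_mu_{m+1}.$$
For $v_m=\mathbb E\exp(-\lambda Q_m)$, Jensen's inequality gives $v_m\ge e^{-\lambda K}$, and so
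$$v_{m+1}-v_m\ge(1-e^{-\lambda})\,p_m\,e^{-\lambda d}(v_{m+1}-\eta)\ge(1-o(1))\lambda p_mv_{m+1}.$$
The error terms are uniform in $m$, and $u_{M'}=v_{M'}=1$. Thus $u_M\le e^{(1+o(1))\lambda\mu}$ and $v_M\le e^{-(1-o(1))\lambda\mu}$. By Markov's inequality, for fixed $\varepsilon\in(0,1)$ and large $M$,
$$\mathbb P\big[|Q_M-\mu|\ge\varepsilon\sqrt M\big]\le2\exp(-\varepsilon L^{1/10}/2).$$

This is summable over $M=2^k$. Apply the Borel–Cantelli lemma with $M'$ running through a grid of mesh $\varepsilon M$, and use monotonicity between grid points. Since $\sum_{i\le m}p_i\sim\kappa\sqrt m$, it follows that $Q([1,m])/\sqrt m\to\kappa$ almost surely. Taking $m=\xi^*(n)$ completes the proof. ∎

## Appendix

*Proof of Lemma 3.* (a) The first claim is Bernstein's inequality for a sum of at most $m+1$ geometric variables, with a union bound. The second follows from its martingale version, since the drift of $W$ is at most $m^{-1/2}$ per step.

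(b) A sum of $n$ of the geometric variables equals $z$ with probability $\binom{n+z-1}{z}2^{-n-z}$. Apply Stirling's formula with $n=\frac m2+O(m^{11/20})$ and $|z-n|=O(L\sqrt m)$. The relative error is $O(L^3m^{-9/20})$.

(c) Setting all $\iota_j=0$ lowers the local times and can only increase $\sigma$. We may thus assume that $W$ is a martingale. By (a), up to a negligible event, $\sigma>k$ implies $W_j\ge-L$ for all $j\le k$.

Let $h=\sqrt k/4$. We may assume $-L\le w\le h$, as the claim is otherwise immediate. Let $\tau$ be the exit time from $[-L,h]$, and let $Y=W_{\min(\tau,k)}+2L$. Then $0\le Y\le h+3L$ apart from an event whose contribution to the first two moments is negligible. Optional stopping gives
$$\mathbb EY=w+2L,\qquad\mathbb EY^2\le C(h+L)(|w|+L).$$
Before $\tau$, the increments have conditional variance $2Z_j/m\ge\frac12$, so $\mathbb E\min(\tau,k)\le2\mathbb EY^2$. By Markov's inequality, both an exit above $h$ by step $k$ and the event $\tau>k$ have probability $\tilde O((1+|w|)/\sqrt k)$.

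(d) Given the chain up to step $j-1$, the $j$-th site has exactly $m$ visits for one value $v^*$ of $W_j$, and at least $m$ visits when $W_j\le v^*$. By (a), we may assume $|v^*-W_{j-1}|\le L$, which forces $|W_{j-1}|\le L$. By (b), the lattice points in $[v^*-1/L,v^*]$ have comparable probabilities. So the conditional probability of $W_j=v^*$ is at most $CLm^{-1/2}$ times that of $W_j\le v^*$. Sum over $j>k$ on the events $\{\sigma\ge j\}$.

(e) Suppose that the coupling has succeeded up to step $j-1$. By (a) and (b), the conditional laws of $W_j$ and of the rounded $G_j$ differ by $O(m^{-2/5})$ in total variation. Couple them maximally at each step. If this succeeds throughout, the truncated stopping times can differ only if $|G_{j-1}+G_j|\le2m^{-1/2}$ for some $j\le k$. The total error is $O(km^{-2/5})=O(m^{-1/3})$. ∎

*Proof of Lemma 4.* As in [16], we wait until the path is far from the boundary. In this proof $L=\log n$, $h=n^{1/4}$, and "negligible" refers to $n$.

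We may assume that $G$ oscillates by at most $L$ on every unit interval up to time $2n$. Then $\sigma_G>j$ implies $G\ge-L$ on $[0,j]$. Conversely, $G>0$ on $[0,j]$ implies $\sigma_G>j$.

Let $\tau$ be the first integer time at which $G\ge h$, and put
$$E=\{\tau<\sigma_G,\ \tau\le n^{3/4},\ G_\tau\le h+L\},\qquad V_n(w)=h\,\mathbb P_w[E].$$
Staying in an interval of length $O(h)$ for time $n^{3/4}$ has negligible probability. Hence so does $\{\sigma_G>k\}\setminus E$. The gambler's ruin formula gives $V_n(w)\le|w|+L+1$.

On $E$, restart from $y=G_\tau$, with $k'=k-\tau$ steps remaining. Up to a negligible term, the law of the surviving endpoint lies between those of Brownian motion killed at $0$ and killed at $-L$. Their masses differ by $O(Ln^{-1/2})$.

The first of these laws has density $\varphi_{k'}(v-y)-\varphi_{k'}(v+y)$ on $v>0$. By Taylor's formula, it is within $O(h^2/n)$ of $y\rho_{k'}$. Also $|y-h|\le L$ and $\|\rho_{k'}-\rho_k\|\le C\tau n^{-3/2}$. So the law of the surviving endpoint is $h\rho_k+O(Ln^{-1/2})$. Taking the expectation over $E$, whose probability is $O(n^{1/10-1/4})$, proves the first assertion.

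Comparing masses gives $|\sqrt k\,s_k(w)-\sqrt n\,s_n(w)|\le Cn^{-1/10}$ for $n\le k\le2n$. Sum this over successive doublings, starting from $n$ of order $1+|w|^{10}$, and use $s_k\le1$ up to that point. This proves the upper bound on $s_k$.

For the lower bound, require $G_1\ge2$ and $G_j\ge G_1$ for all $1\le j\le k$. By Sparre Andersen's theorem, a symmetric continuous walk stays above its starting point for $k-1$ steps with probability $\binom{2k-2}{k-1}4^{1-k}\ge c/\sqrt k$.

Finally, $s_k(w)=\int_{-w}^\infty\varphi(y-w)s_{k-1}(y)\,dy$ with $0\le s_{k-1}\le1$, which gives the Lipschitz bound. ∎
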